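# Proper Batch Learning with Log-Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*—The min-max solution of batch learning with log-loss is a mixture of models. Fogel and Feder asked what can be achieved by a proper learner, which must output one of the models. We answer this question for their two-group classes with binary outcomes. For every class of VC-dimension $d$ with at least two nontrivial partitions, and every sample size $N\ge d$, the proper min-max regret equals $\varepsilon_N\log(eN/d)$ up to universal constants. Here $\varepsilon_N$ is the min-max error of proper classification without noise. The worst-case regret is of order $d\log^2(eN/d)/N$, even when the feature distribution is known, so the $d\log N/N$ guarantee of the mixture is in general out of reach. A fixed closed class admits proper regret $O(\log N/N)$ exactly when its hollow star number $k$ is finite. We also prove $\varepsilon_N=O(d^2\log k/N)$, which improves the known dependence on $k$ exponentially.**

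## I. Introduction

Learning with log-loss is commonly done by fitting a single model to the training set. The min-max learner of Fogel and Feder [1] averages over all the models instead. Their main example is the class in which a set $A$, taken from a family of VC-dimension $d$, splits the features into two groups, each with its own outcome probability. For this class they bound the regret of the mixture by $O(d\log N/N)$. Among their open questions is the performance of a learner that has to commit to one hypothesis. Such a learner is called *proper*.

The restriction matters because a two-group model cannot be confident at most points of a group and cautious at a few. A misplaced point may cost as much as $\log N$, and the two kinds of misplacement may have very different costs, which depend on the unknown probabilities.

### A. Previous Results

The two-group classes have been studied in the sequential setting [2], [3] and in the individual leave-one-out setting [4]. The predictors in these works are not required to be proper. For a proper learner, the standard approach is to maximize the likelihood with probabilities clipped away from $0$ and $1$, and to convert a Hellinger bound into a divergence bound, see [5]. This gives $O(d\log^2N/N)$. To our knowledge it was not known whether the extra logarithm is necessary, or for which classes.

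For classification without noise, the optimal error is of order $d/N$ [6], [7], while proper learners may lose a logarithm. The closest work to ours is that of Bousquet, Hanneke, Moran and Zhivotovskiy [8], who related this loss to the *hollow star number* $k$. For closed classes and large $N$, their results place the optimal proper error between $(d+\log k)/N$ and $dk^2\log k/N$. They also proved that support vector machines are optimal for halfspaces. Empirical risk minimization under bounded noise, with the zero-one loss, is analyzed in [9].

### B. Main Contributions

Our main result, Theorem 2, is that the proper min-max regret satisfies

$$R_N\asymp\varepsilon_N\log\frac{eN}{d}\asymp\varepsilon_N\log\frac{e}{\varepsilon_N}.$$

This holds class by class, with universal constants. Thus noise of unknown and possibly asymmetric level costs only a constant factor. The proof converts any proper noiseless classifier into a proper log-loss learner.

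Theorems 1 and 3 make the formula explicit. For fixed $d$, finite $k$ and large $N$, the regret of a closed class is of order $\log k\cdot\log N/N$. For $k=\infty$ it is of order $\log^2N/N$ for infinitely many $N$.

We use several known ideas: bagging [10], the level sets of the error probability of a rule [11], projection of a nearly unanimous vote onto the class [8], cost-proportionate rejection sampling [12], running a noiseless learner on many labelings [13], and selection by penalized likelihood [14]. The main new step is a filter that leaves so few wrong labels that guessing their positions is affordable.

### C. Paper Outline

Section II defines the problems. Section III treats learning without noise, and Section IV proves the main theorem. Section V gives lower bounds for a known feature distribution and derives the explicit rates. Section VI compares the results with earlier ones, and Section VII concludes.

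## II. Formal Problem Definition

Let $\mathcal H$ be a family of subsets of a feature space $\mathcal X$. We identify a set with its indicator. The model $\theta=(A,p,q)$, with $A\in\mathcal H$ and $p,q\in[0,1]$, has

$$p_\theta(1|x)=q\ \text{ for }x\in A,\qquad p_\theta(1|x)=p\ \text{ for }x\notin A.$$

Adding complements and the sets $\emptyset,\mathcal X$ to $\mathcal H$ does not change the models, so we assume they are included. By Sauer's lemma this turns a VC-dimension $d_0$ into at most $2d_0+2$. Let $d<\infty$ be the VC-dimension of $\mathcal H$. Unless stated otherwise, $\mathcal H$ contains at least two different partitions into nonempty groups. In particular $d\ge2$.

Logarithms are natural, and $D(u\|v)$ is the binary divergence. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. There are $N\ge d$ training examples, and

$$L=\log(eN/d),\qquad g(m)=d\log\big(e(1+m/d)\big).$$

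By Sauer's lemma, $\mathcal H$ has at most $e^{g(m)}$ traces on $m$ points, and at most $e^{dL}$ if $m\le N$. Learners may be randomized. We make the customary assumption that all selections are measurable, which is automatic for countable $\mathcal X$.

### A. Learning without Noise

The learner receives $N$ pairs $(X_i,A(X_i))$, with features drawn i.i.d. from an unknown distribution $P$, and outputs $B\in\mathcal H$. The min-max error is

$$\varepsilon_N=\inf_{\text{learners}}\ \sup_{P,\,A\in\mathcal H}\ E\,P(B\triangle A).$$

We use two classical facts [6]. Every learner has worst-case expected error $\gtrsim d/N$. Every rule that outputs a member of $\mathcal H$ consistent with the sample has expected error $\lesssim dL/N$. Hence

$$d/N\lesssim\varepsilon_N\lesssim dL/N.\tag{1}$$

A set of labeled points is *realizable* if some member of $\mathcal H$ agrees with all of it. A *hollow star* is a finite unrealizable set whose proper subsets are all realizable. Let $k\ge2$ be the supremum of the sizes of hollow stars. We call $\mathcal H$ *closed* if it is closed in the product space $\{0,1\}^{\mathcal X}$. If $\mathcal H$ is closed and $k<\infty$, compactness shows that a set is realizable whenever its subsets of size at most $k$ are.

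### B. Learning with Log-Loss

Now $Y_i\sim p_\theta(\cdot|X_i)$, and the learner outputs a model $\hat\theta$. The proper min-max regret is

$$R_N=\inf_{\text{learners}}\ \sup_{P,\,\theta}\ E\,D\big(p_\theta(1|X)\,\|\,p_{\hat\theta}(1|X)\big),$$

where $X\sim P$ is a new feature. The model is chosen before $X$ is revealed. Otherwise the restriction would be empty, since any prediction can be made by a model with $p=q$.

## III. Proper Learning Without Noise

### A. Samples with Blanks

Let $\mu$ be a measure on $\mathcal X$ of mass at most one. A *draw* is a pair $(X,A(X))$ with $X\sim\mu$, or a blank with the remaining probability.

**Lemma 1.** *For $1\le n\le N$ there is a rule, independent of $\mu$ and $A$, that maps $n$ independent draws to $B\in\mathcal H$ with $E\,\mu(B\triangle A)\lesssim(N/n)\varepsilon_N$. In particular, $\varepsilon_N\lesssim\varepsilon_{4N}$.*

*Proof.* By (1) we may assume $m=\lfloor n/2\rfloor\ge1$. If the first $m$ draws are blank, output $\emptyset$. This contributes at most $\mu(\mathcal X)(1-\mu(\mathcal X))^m\le1/m$.

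Otherwise we have a labeled point $x_0$. Put $\alpha=m/(2N)$ and $P'=\alpha\mu+(1-\alpha\mu(\mathcal X))\delta_{x_0}$. Simulating $N$ examples from $P'$ takes a $\mathrm{Binomial}(N,\alpha)$ number of further draws. By Chebyshev's inequality, this exceeds $m$ with probability at most $2/m$, in which case we output $\emptyset$. Otherwise we run a learner whose worst-case error is at most $2\varepsilon_N$. The total expected $\mu$-error is at most $3/m+2\varepsilon_N/\alpha$, and (1) completes the proof. □

### B. Random Subsamples

Fix $A\in\mathcal H$. Below, $J$ is a uniformly random subset of the indices of a sample.

**Lemma 2.** *Fix points $x_1,\dots,x_m$ and a set of indices $I$, and let $B_J\in\mathcal H$ depend arbitrarily on $J$. Let $M$ be the number of $i\in I$ with $x_i\in B_J\triangle A$, and let $W$ be the number of these that lie in $J$. Then $EM\le4g(|I|)+3EW$.*

*Proof.* For a fixed set in place of $B_J$, we have $E[(4/3)^M2^{-W}]=1$. Summing over the traces on $I$ and applying Jensen's inequality gives $\log(4/3)\,EM-\log2\;EW\le g(|I|)$. □

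Let $\mathcal A$ be a deterministic rule that maps samples to $\mathcal H$ and ignores their order. For a sample $S$, define

$$f_S(x)=\Pr_J\{x\in\mathcal A(S_J)\triangle A\}.$$

Fix a subset of $\mathcal X\times\{0,1\}$, whose elements we call *marked*. For an i.i.d. sample $S$ of size $n$, possibly noisy, and a new example $(X,Y)$, let

$$\xi=E\big[f_S(X)\,\mathbf 1\{f_S(X)\ge\delta,\ (X,Y)\text{ is marked}\}\ \big|\ S\big].$$

**Lemma 3.** *Let $0<\delta\le1/2$. For an i.i.d. sample $S'$ of size $n+1$, let $w$ be the expected number of marked examples in $S'_J$ whose feature lies in $\mathcal A(S'_J)\triangle A$. Then*

$$E\xi\lesssim\frac{d\log(1/\delta)+w}{n}.$$

*If $Y=A(X)$ always and $\mathcal A$ is consistent, then also $E\xi^2\lesssim(d\log(1/\delta)/n)^2$.*

*Proof.* Fix any sample $S'$ and put $f_i=f_{S'\setminus i}(x_i)$. Let $I$ be the set of marked indices with $f_i\ge\delta$, and let $\sigma=\sum_{i\in I}f_i$. Then $|I|\le\sigma/\delta$. With $B_J=\mathcal A(S'_J)$ in Lemma 2, we have $EM\ge\sigma/2$. Hence $\sigma\le8g(\sigma/\delta)+6EW$. Since $g(\sigma/\delta)\le d\log(16e/\delta)+\sigma/16$,

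$$\sigma\le16d\log(16e/\delta)+12EW.\tag{2}$$

For a random $S'$ of size $n+1$, exchangeability gives $E\xi=E\sigma/(n+1)$. This proves the first claim.

For the second, write $\xi^2$ using two new examples, and let $S'$ consist of $S$ and these two. Omitting one more index is an event of probability $1/2$, so $f_S(x_i)\le2f_i$ for both new indices. By exchangeability,

$$E\xi^2\le\frac{4E\sigma^2}{(n+1)(n+2)},$$

where $\sigma$ is defined with $\delta/2$. Now apply (2) with $W=0$. □

### C. The Dependence on the Hollow Star Number

**Theorem 1.** *If $\mathcal H$ is closed and $k<\infty$, then $\varepsilon_N\lesssim d^2\log k/N$.*

*Proof.* Split the sample into two blocks of size $n=\lfloor N/2\rfloor$. Put $\delta=k^{-8}$ and $t=\log(1/\delta)$.

Let $S$ be the first block and $\mathcal A$ a consistent rule. Let $\nu$ be the distribution of $\mathcal A(S_J)$ given $S$, and let $G$ be its majority vote. Let $U$ be the set of points where the minority has $\nu$-probability at least $\delta$. The learner can compute

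$$\mathcal H'=\{B\in\mathcal H:\ B=G\text{ outside }U\}.$$

Write $f=f_S$ and mark all examples. Since $f\ge\delta$ on $U$ and $f\ge1/2$ on $G\triangle A$,

$$\int_Uf\,dP\le\xi,\qquad P(G\triangle A)\le2\xi.\tag{3}$$

*The class $\mathcal H'$ contains a good fit.* Take any $x_1,\dots,x_m\in U$, with $m\ge0$, and put

$$\sigma=\sum_if(x_i),\qquad\gamma=\frac{t}{2t+8\sigma},\qquad u=\frac{g(m)+t}{\gamma}.$$

We claim that some $B\in\mathcal H'$ differs from $A$ on at most $u$ of these points.

Let $V$ contain each index independently with probability $\gamma\le1/2$. Let $\nu_V$ be the $\nu$-probability of agreeing with $A$ on $V$. By Jensen's inequality,

$$E\nu_V\ge(1-\gamma)^\sigma\ge e^{-2\gamma\sigma}\ge k^{-2}.$$

Thus $\nu_V>k\delta$ with probability at least $k^{-2}-k^{-7}>\delta$. On the other hand, the probability that some member of $\mathcal H$ has more than $u$ errors, none of them in $V$, is at most $e^{g(m)-\gamma u}=\delta$. Fix a $V$ for which the first event holds and the second does not.

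Label the points of $V$ by $A$, and all points outside $U$ by $G$. Any $k$ of these labeled points are realized with $\nu$-probability at least $\nu_V-k\delta>0$. The whole set is therefore realized by some $B\in\mathcal H$. This $B$ lies in $\mathcal H'$ and has no error in $V$, which proves the claim.

Since $m\le\sigma/\delta$, we have $g(m)\lesssim dt+\sigma/t$, and so

$$u\lesssim(1+\sigma/t)(dt+\sigma/t).\tag{4}$$

*The learner.* It takes a uniformly random subsample of the second block and outputs a member $\hat B$ of $\mathcal H'$ with the fewest errors on it. Ties are broken without regard to order.

Add a test example to the second block, and let $I$ index those of the $n+1$ features that lie in $U$. Define $\sigma$ and $u$ for these features. All members of $\mathcal H'$ agree outside $U$, so the claim gives $W\le u$ in Lemma 2. By exchangeability,

$$E\,P\big((\hat B\triangle A)\cap U\big)\le\frac{2EM}{n+1}\lesssim\frac{Eu}{n}.$$

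By (3) and Lemma 3,

$$E\sigma^2\le(n+1)^2E\xi^2+(n+1)E\xi\lesssim(dt)^2.$$

Hence (4) gives $Eu\lesssim d^2t$. The expected error outside $U$ is at most $2E\xi\lesssim dt/n$. □

## IV. Proper Learning With Log-Loss

**Theorem 2.** *For every $\mathcal H$ and every $N\ge d$,*

$$R_N\asymp\varepsilon_N\log(eN/d).$$

Closedness is not needed here. By (1), the logarithm can be replaced by $\log(e/\varepsilon_N)$.

### A. Proof of the Lower Bound

Let $\phi(\eta)=\eta\log(e/\eta)$. This function is increasing and subadditive on $[0,1]$.

*From regret to error.* Take $x_0\notin A$ and $x_1\in A$, and let $P'=(P+\delta_{x_0}+\delta_{x_1})/3$. Suppose the true model is $(A,0,1)$, and a model $\hat\theta$ has regret $\rho$ under $P'$. Let $B=\{x:p_{\hat\theta}(1|x)>1/2\}$, which belongs to $\mathcal H$, and let $\eta=P(B\triangle A)$. Then

$$\phi(\eta)\le5\rho.\tag{5}$$

If $3\rho\ge\log2$, this holds because $\phi\le1$. Otherwise $\hat\theta$ gives probability above $1/2$ to the correct label at both $x_0$ and $x_1$. It then takes a value $b$ on $B\ni x_1$ and a value $a$ on $B^c\ni x_0$, so

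$$3\rho\ge\Big[(1-b)+P(B\setminus A)\log\tfrac1{1-b}\Big]+\Big[a+P(A\setminus B)\log\tfrac1a\Big].$$

Since $v+\eta'\log(1/v)\ge\phi(\eta')$ for all $v$ and $\eta'$, subadditivity gives (5).

*Two hypotheses.* Two different nontrivial partitions have at least three nonempty intersections. After complementing if necessary, we obtain $A,A'\in\mathcal H$ that both omit a point $x_0$, both contain a point $x_1$, and differ at a point $x$. Let $P$ put mass $1/N$ on $x$ and the rest on $x_0$. A sample from $P'$ misses $x$ with probability at least $2/3$. For one of the two hypotheses, therefore, $\eta\ge1/N$ with probability at least $1/3$. By (5),

$$R_N\ge\frac{\log(eN)}{15N}\ge\frac{L}{15N}.\tag{6}$$

*The reduction.* We build a noiseless learner from four blocks of $N$ examples. If the first block shows only one label, it outputs the corresponding constant. This contributes at most $2/N$ to the expected error.

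Otherwise the first block supplies $x_0$ and $x_1$. We use the second block to simulate $N$ examples from $P'$, run a proper learner with regret at most $2R_N$, and form $B$. Then $E\phi(\eta)\le10R_N$.

Next, we test $B$ on $m=\lceil\sqrt{N/d}\,\rceil$ examples of the third block. We output $B$ if it makes no error, and otherwise a set consistent with the fourth block. Given $B$, the expected error is at most

$$\eta(1-\eta)^m+m\eta\cdot O(dL/N)\lesssim\phi(\eta)/L.$$

For the first term, either $\eta\le m^{-1/2}$ and $\log(e/\eta)\ge L/4$, or $(1-\eta)^m\le e^{-\sqrt m}\lesssim1/L$. For the second, $mdL/N\lesssim L\sqrt{d/N}\lesssim1/L$.

Together with Lemma 1 and (6), this gives

$$\varepsilon_N\lesssim\varepsilon_{4N}\lesssim R_N/L+1/N\lesssim R_N/L.\qquad\square$$

### B. Proof of the Upper Bound

We first record a standard exponential inequality. If a random variable satisfies $z\le\beta$, with $\beta\ge0$, and $Ee^{-z}\le1$, then

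$$Ee^{-\lambda z}\le e^{-\lambda Ez/2}\quad\text{for }\lambda=\frac1{2+\beta}.\tag{7}$$

To see this, let $\psi(z)=e^{-z}-1+z$, so that $E\psi(z)\le Ez$. For $z\le0$ we have $\psi(\lambda z)\le\lambda^2\psi(z)$. For $0\le z\le\beta$ we have $\psi(\lambda z)\le\lambda^2z^2/2$ and $\psi(z)\ge z^2/(2+z)$. In both cases $\psi(\lambda z)\le\lambda\psi(z)/2$. Hence $Ee^{-\lambda z}\le1-\lambda Ez/2$.

If $N<4d$, the constant prediction $1/2$ suffices by (1). Otherwise put

$$n=\lfloor N/4\rfloor,\qquad s=d/N\le1/4,\qquad r=dL/N.$$

Note that $\log(1/s)\le L$, and that $r\lesssim L\varepsilon_N$ by (1). Write the true model as $(A,p,q)$ with $p\le q$. The learner has four steps, each using a new block of $n$ examples.

**Step 1: Choosing the two probabilities.** For $B\in\mathcal H$, let $n_B$ be the number of examples in $B$, and let $v_B$ be their frequency of ones. Put $\kappa=3dL$ and

$$I_B=\{v\in[0,1]:\ n_BD(v_B\|v)\le\kappa\},$$

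with $I_B=[0,1]$ if $n_B=0$. Define

$$p_0=\min_B\max I_B,\qquad q_0=\max_B\min I_B.$$

Let $a$ and $b$ be $p_0$ and $q_0$, respectively, clipped to $[s,1-s]$.

Given the features, the outcomes are independent with means in $[p,q]$. The Chernoff bound and a union bound over traces show that

$$p_0\ge p,\qquad q_0\le q\tag{8}$$

except with probability $2e^{dL-\kappa}\le2/N^2$. Whatever the first block is, our output will have conditional expected regret $O(L)$. We may therefore ignore the failure of (8).

We next show that

$$\Delta=P(A)D(q\|b)\mathbf 1\{b<q\}+P(A^c)D(p\|a)\mathbf 1\{a>p\}\quad\text{satisfies}\quad E\Delta\lesssim r.\tag{9}$$

Let $m(v)=nP(A)D(q\|v)\mathbf 1\{v<q\}$. Fix $v\in[s,1-s)$ with $v<q$, and let $Z$ be the log-likelihood ratio of $q$ to $v$ on the examples in $A$. Then $EZ=m(v)$.

If $b\le v$, then $\min I_A\le v$. Hence either $v_A\le v$, which gives $Z\le0$, or $v\in I_A$, which gives $Z\le n_AD(v_A\|v)\le\kappa$. Applying (7) with $\beta=L$ to the $n$ summands of $Z$ yields

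$$\Pr\{b\le v\}\le\exp\Big(\frac{\kappa-m(v)/2}{2+L}\Big).$$

The function $m$ is continuous and nonincreasing on $[s,1-s]$, and $m(1-s)\le2ns$. Thus, for every $x>2ns$,

$$\Pr\{m(b)>x\}\le\exp\Big(\frac{\kappa-x/2}{2+L}\Big).$$

Integration gives $E\,m(b)\lesssim ns+\kappa+L\lesssim dL$. The other term of $\Delta$ is symmetric, so (9) holds.

Suppose that $b\le a$. The learner then outputs the constant model given by the add-one rule on the second block. Its expected regret exceeds that of the best constant by at most $1/(n+1)$. If $[b,a]$ meets $[p,q]$, a common point has regret at most $\Delta$. If not, (8) forces $q<s$ or $p>1-s$, and the constant $s$ or $1-s$ has regret at most $2s$. This case therefore contributes $O(r)$.

From now on, condition on the first block and suppose that $a<b$. By (8),

$$p\le a<b\le q.$$

The output will be $(B,a,b)$ for some $B\in\mathcal H$. Define

$$\ell_1=\log\frac ba,\qquad\ell_0=\log\frac{1-a}{1-b},\qquad\beta=\max(\ell_0,\ell_1)\le L.$$

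The regret of $(B,a,b)$ is $\Delta+c(B)$, where

$$c(B)=Ez_B,\qquad z_B=\ell_Y\big(\mathbf 1\{B(X)\ne Y\}-\mathbf 1\{A(X)\ne Y\}\big).$$

Call an example *clean* if $Y=A(X)$. For any set $B$, whether or not it is in $\mathcal H$,

$$c(B)\le c^+(B):=E\big[\ell_Y\mathbf 1\{Y=A(X),\ X\in B\triangle A\}\big].$$

We will also use the identities

$$b-a=(1-b)(e^{\ell_0}-1)=b(1-e^{-\ell_1}).\tag{10}$$

The purpose of Steps 2 and 3 is to produce a finite list of sets $B_T\in\mathcal H$, with code lengths $\Lambda(T)$ satisfying $\sum_Te^{-\Lambda(T)}\le1$. The list must have an index $T^*$, which need not be known to the learner, such that

$$E\,c(B_{T^*})\lesssim L\varepsilon_N,\qquad(2+\beta)\,E\Lambda(T^*)\lesssim dL.\tag{11}$$

If $\beta<4$, this is immediate. Run the rule of Lemma 1 on every labeling of the third block by a member of $\mathcal H$, and give each output length $dL$. The labeling by $A$ satisfies (11). We therefore assume $\beta\ge4$ in Steps 2 and 3.

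**Step 2: An improper classifier.** Let $\mathcal A$ minimize $\sum_i\ell_{Y_i}\mathbf 1\{B(X_i)\ne Y_i\}$ over $B\in\mathcal H$. Let $G$ be the majority vote of $\mathcal A$ over all subsamples of the second block. We claim that

$$E\,c^+(G)\lesssim r.\tag{12}$$

Consider an i.i.d. sample of size at most $N$, and give each example the weight $\ell_Y$. Let $\Gamma_B$ and $\Gamma'_B$ be the total weights of the clean and the non-clean examples in $B\triangle A$. For fixed $B$, conditionally on the features,

$$E\exp\big(\Gamma'_B/2-\Gamma_B/4\big)\le1.\tag{13}$$

Indeed, since $q\ge b$, a point of $A\setminus B$ contributes a factor of at most $(1-b)e^{\ell_0/2}+be^{-\ell_1/4}$. By (10), this is at most one if

$$(1+e^{-\ell_1/4})(1+e^{-\ell_1/2})\le1+e^{\ell_0/2}.$$

When $\ell_1\ge4$ the left side is below $2$, and when $\ell_0\ge4$ the right side is above $4$. So the inequality holds. Points of $B\setminus A$ are symmetric.

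The minimizer satisfies $\Gamma_B\le\Gamma'_B$, and hence $\Gamma_B\le2\Gamma'_B-\Gamma_B$. Summing (13) over traces and applying Jensen's inequality gives $E\Gamma_B\le4dL$ for the minimizer.

For $y\in\{0,1\}$, apply Lemma 3 with $\delta=1/2$, marking the clean examples with outcome $y$. We have just shown that $w\le4dL/\ell_y$. Since $f_S\ge1/2$ on $G\triangle A$, outcome $y$ contributes $\lesssim(\ell_yd+dL)/n\lesssim r$ to $E\,c^+(G)$. This proves (12).

**Step 3: Filtering and relabeling.** In the third block, discard every example with $Y\ne G(X)$. Keep each remaining example independently with probability $\ell_Y/L$. Treat all examples that are not kept as blanks, and let $\mu(F)=\Pr\{X\in F,\text{ kept}\mid G\}$.

Wherever $G=A$, the examples that can be kept are exactly the clean ones. Hence, for every $B$,

$$c^+(B)\le c^+(G)+L\,\mu(B\triangle A).\tag{14}$$

For each $T\subseteq\{1,\dots,n\}$, flip the outcomes of the kept examples with index in $T$. Let $B_T$ be the output of the rule of Lemma 1 on the result. We use the same internal randomness for all $T$, and allow any output in $\mathcal H$ on unrealizable inputs. Put

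$$\Lambda(T)=-\log\big(s^{|T|}(1-s)^{n-|T|}\big)\le|T|L+2d.$$

Let $T^*$ index the kept examples that are not clean. Flipping $T^*$ produces $n$ independent draws from $\mu$, labeled by $A$. Lemma 1, (12) and (14) give the first half of (11).

For the second half we must show that $T^*$ is small. By (10) and $q\ge b$,

$$\frac{(1-q)\ell_0}{q\ell_1}\le\frac{\ell_0}{e^{\ell_0}-1}\cdot\frac{1-e^{-\ell_1}}{\ell_1}\le\frac1\beta,$$

since the two factors are at most $\min(1,1/\ell_0)$ and $\min(1,1/\ell_1)$. Symmetrically, $p\ell_1\le(1-p)\ell_0/\beta$. A kept example that is not clean has its feature in $G\triangle A$. Therefore

$$E\big[|T^*|\,\big|\,G\big]=\frac nL\Big[(1-q)\ell_0P(A\setminus G)+p\ell_1P(G\setminus A)\Big]\le\frac{n\,c^+(G)}{\beta L}.$$

By (12), $E|T^*|\lesssim d/\beta$. Thus $(2+\beta)E\Lambda(T^*)\lesssim dL+\beta d\lesssim dL$, which completes (11).

**Step 4: Selection.** On the fourth block, choose $\hat T$ to minimize

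$$\sum_i\ell_{Y_i}\mathbf 1\{B_T(X_i)\ne Y_i\}+(2+\beta)\Lambda(T),$$

and output $(B_{\hat T},a,b)$.

For every $B$ we have $z_B\le\beta$ and $Ee^{-z_B}\le1$. Indeed, on $A\setminus B$ the conditional mean of $e^{-z_B}$ is

$$q\,\frac ab+(1-q)\frac{1-a}{1-b},$$

which equals one at $q=b$ and decreases in $q$. The set $B\setminus A$ is symmetric.

Condition on the list. Let $Z_T$ be the sum of $z_{B_T}$ over the block, and let $\lambda=1/(2+\beta)$. By (7),

$$E\sum_T\exp\Big(\lambda\big[\tfrac n2c(B_T)-Z_T\big]-\Lambda(T)\Big)\le1.$$

Jensen's inequality and the definition of $\hat T$ give

$$\tfrac n2E\,c(B_{\hat T})\le E\big[Z_{\hat T}+\Lambda(\hat T)/\lambda\big]\le n\,c(B_{T^*})+(2+\beta)\Lambda(T^*).$$

Averaging over the list and using (9) and (11), the expected regret is $\lesssim r+L\varepsilon_N\lesssim L\varepsilon_N$. □

## V. Known Feature Distribution and Explicit Rates

### A. Known Feature Distribution

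Without noise, knowledge of $P$ removes the cost of proper classification: one projects an optimal improper classifier onto $\mathcal H$ in $L^1(P)$. With log-loss, one-sided noise brings the cost back.

**Theorem 3.** *Each of the following lower bounds holds for a fixed $P$ that is known to the proper learner.*

1. *If $\mathcal H$ has a hollow star of size $j\ge10$ and $N\ge j^2$, the min-max regret is $\gtrsim\log j\cdot\log N/N$.*
2. *For every integer $K\ge1$ and $N\ge100K$, there is a class with $d\le2K+2$ whose min-max regret is $\gtrsim K\log^2(N/K)/N$.*

*Proof.* 1) The points of the hollow star are distinct. Both labels occur, since $\emptyset,\mathcal X\in\mathcal H$. By complementing, assume that at least half the labels are ones. Call these points $x_*,x_1,\dots,x_m$, so that $m\ge j/2-1\ge4$. Let $x_0$ be a point labeled zero.

Give each of $x_1,\dots,x_m$ mass $\alpha=\log m/(2N)\le1/(4j)$. Give each zero-labeled point other than $x_0$ mass $1/(4j)$. Split the rest equally between $x_0$ and $x_*$, so that each has mass at least $1/4$.

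Let $A_i\in\mathcal H$ agree with the hollow star except at $x_i$. Nature picks $i$ uniformly from $\{1,\dots,m\}$ and uses the model $(A_i,0,1/2)$.

If the output puts $x_*$ in the same group as a zero-labeled point, its regret is at least

$$\frac1{4j}\min_v\big[D(0\|v)+D(\tfrac12\|v)\big]\gtrsim\frac1j.$$

In this case set $\hat\imath=1$. Otherwise, since the hollow star is unrealizable, the group of $x_0$ contains some $x_{\hat\imath}$ with $1\le\hat\imath\le m$. Let $a$ be the probability assigned to that group. If $\hat\imath\ne i$, the regret is at least

$$\frac a4+\frac\alpha2\log\frac1{4a}\ \ge\ \frac\alpha2\log\frac1{8\alpha}\ \ge\ \frac\alpha4\log N.\tag{15}$$

Consider the reference law with outcome probability $1/2$ at all points labeled one, and $0$ elsewhere. The divergence of each sample law from it is $N\alpha\log2$. Fano's inequality gives

$$\Pr\{\hat\imath=i\}\le\frac{(N\alpha+1)\log2}{\log m}<0.85.$$

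Since $1/j\ge N^{-1/2}\gtrsim\alpha\log N$, the claim follows.

2) Take points $x_0,x_*$ and a grid with $K$ rows and $m=\lfloor\sqrt{N/K}\rfloor$ columns. Let $\mathcal F$ consist of the sets that contain $x_*$, omit $x_0$, and omit exactly one point from each row. Its VC-dimension is at most $K$. Form $\mathcal H$ by adding complements and constants.

Give each grid point mass $\alpha=\log m/(2N)$, for a total of at most $1/4$. Split the rest equally between $x_0$ and $x_*$. Nature uses $(A,0,1/2)$ with $A$ uniform in $\mathcal F$.

An output that does not separate $x_0$ from $x_*$ has regret $\gtrsim1$. Any other output guesses the omitted point of each row. If $M$ guesses are wrong, the calculation in (15) bounds its regret below by

$$\frac{M\alpha}2\log\frac1{8K\alpha}\ge\frac{M\alpha}4\log\frac NK.$$

Since $K\alpha\log(N/K)\lesssim1$, this bound holds up to a constant for outputs of the first kind too, with arbitrary guesses. Fano's inequality, applied to each row conditionally on the others, gives $EM\ge0.15K$. □

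### B. The Rates

**Corollary.** *Every class satisfies*

$$\frac{d\log(eN/d)}N\ \lesssim\ R_N\ \lesssim\ \frac{d\log^2(eN/d)}N,$$

*and the upper bound is of the best possible order in $d$ and $N$. If $\mathcal H$ is closed, exactly one of the following holds.*

1. *The number $k$ is finite, and for all $N\ge\max(k,d)^2$,*
$$(d+\log k)\frac{\log N}N\ \lesssim\ R_N\ \lesssim\ d^2\log k\,\frac{\log N}N.$$
2. *The number $k$ is infinite, and $0<\limsup_NNR_N/\log^2N<\infty$.*

*Proof.* The first display follows from Theorem 2 and (1), and its sharpness from part 2 of Theorem 3. The first case combines Theorems 1, 2 and 3; for $k<10$ the term $\log k$ is absorbed by $d$. In the second case, apply part 1 of Theorem 3 with $N=j^2$ to hollow stars of unbounded size $j$. □

The classes we excluded have at most one nontrivial partition. They reduce to estimating one or two Bernoulli parameters, and have $R_N\asymp1/N$.

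## VI. Comparison to Previous Results

### A. The Mixture Learner

The learner of [1] has regret $O(d\log N/N)$ for every class. When $k=\infty$, no proper learner attains this rate, even with unlimited unlabeled data.

A gap appears already with two partitions. An improper learner can apply the add-one rule on their common refinement and obtain regret at most $4/N$. By (6), every proper learner has worst-case regret at least $\log(eN)/(15N)$.

### B. Maximum Likelihood

The $O(d\log^2N/N)$ guarantee of clipped maximum likelihood has the best dependence on $N$ that holds for all classes. Theorem 2 removes one logarithm exactly when proper noiseless classification has error $O(d/N)$.

For example, take the open and closed halfspaces of $\mathbb R^m$. Support vector machines give $\varepsilon_N\lesssim m/N$ [8], so

$$R_N\asymp\frac{m\log(eN/m)}N\qquad\text{for all }N\ge m+1.$$

The case $m=1$ gives the rate $\log N/N$ for the barrier thresholds considered in [1].

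### C. Proper Classification

For the expected error, Theorem 1 replaces the factor $dk^2\log k$ of [8] by $d^2\log k$. For fixed $d$ and large $N$, this matches the lower bound of [8].

## VII. Conclusions and Future Research Directions

For two-group models, the regret of the best proper learner is, up to constants, the binary entropy of the best proper classification error. The hollow stars of the class decide whether this is of order $\log N/N$ or reaches $\log^2N/N$.

Theorem 2 is tight in all parameters, but the bounds in terms of $k$ leave a gap in $d$. We do not know whether $d^2$ in Theorem 1 can be replaced by $d$. Our learner is not computationally efficient, and its guarantee is in expectation. Efficient versions, high-probability versions, and extensions to more groups or larger outcome alphabets remain open.
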